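# The Memory Cost of Adaptive Step Sizes for Non-convex Stochastic Optimization under Relaxed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth non-convex objectives, SGD with a constant step size has optimal complexity and keeps no state, even when the gradient noise grows with the gradient. We show that under $(L_0,L_1)$-smoothness optimal step sizes require memory, and we determine how much. Let $N=\Delta L_1/\epsilon$, where $\Delta$ is the initial optimality gap, and let $\sigma_2$ be the multiplicative noise level. Consider the regime in which the unrestricted complexity is $\Theta(N)$. The best update that depends only on the current gradient has complexity $\tilde\Theta(N^{1+\theta})$, for an explicit exponent $\theta<1$ that vanishes exactly when $\sigma_2\le 1$. When $\sigma_2>1$, every step size rule with bounded memory loses a polynomial factor, and $\Theta(\log\log\log N)$ bits are necessary and sufficient for near-optimal complexity. Memory alone is not enough. Under variance $\sigma^2$, every step size computed from past gradients needs $\tilde\Omega(\Delta^2L_1^2\sigma^2\epsilon^{-4})$ queries, which a constant step size already attains.

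## 1 Introduction

Adaptive step sizes are standard in deep learning, and $(L_0,L_1)$-smoothness (Zhang et al., 2020) is a common explanation of their success. This condition lets the curvature grow with the gradient norm, so a good step size shrinks as that norm grows. With exact gradients the norm is observed. When the noise is itself proportional to the gradient, a single sample can misrepresent the norm by any factor.

Crawshaw & Liu (2025) showed that several natural step size rules pay a higher-order dependence on $\Delta$ and $L_1$. Their examples include Decorrelated AdaGrad-Norm, whose step size sees only past gradients, and single-step adaptive SGD, whose step size sees only the current one. They left matching upper bounds open, and asked what single-step rules can achieve when $\sigma_2<1$.

For unrestricted algorithms, relaxed smoothness costs no more queries than smoothness once $\epsilon\le L_0/L_1$ (Liang & Luo, 2026). A general separation of the two settings in this range must therefore involve another resource. We ask:

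> ***What must a step size rule observe, and how much must it remember, to attain the smooth complexity under relaxed smoothness?***

We answer with matching upper and lower bounds. Table 1 states them in terms of
$$
N=\frac{\Delta L_1}{\epsilon},\qquad B=\frac{\Delta L_0}{\epsilon^2},\qquad V=1+\frac{\sigma_1^2}{\epsilon^2},
$$
where $\sigma_1$ is the additive noise level. In the smooth case the optimal complexity is $\Theta(BV)$ (Arjevani et al., 2023), and a constant step size attains it for every fixed $\sigma_2$ (Bottou et al., 2018).

**Table 1.** Complexity of the best step size rule under affine variance, for fixed $\sigma_2>1$ and $N\le B\le N^2$.

| The step size depends on | Complexity | Result |
|---|---|---|
| nothing | $\tilde\Theta(N^2V)$ | Theorem 4 |
| all past gradients | $\tilde\Theta(N^2V)$ | Theorem 4 |
| the current gradient | $\tilde\Theta(BV+N^{1+\theta}V^{1-\theta})$ | Theorem 1 |
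| the current gradient and $M$ states, $M$ fixed | at least $N^{1+\exp(-O(M^4))}$ | Theorem 2 |
| the current gradient and $O(\log\log\log N)$ bits | $\tilde\Theta(BV)$ | Theorem 3 |

Our contributions are the following.

1. Theorem 1 gives the exact exponent for memoryless updates, at every noise level and in every dimension. The optimal rule rescales the gradient by a specific power of its norm.
2. Theorems 2 and 3 show that for $\sigma_2>1$ no bounded memory recovers the smooth complexity, and that the memory required is $\Theta(\log\log\log N)$ bits.
3. Theorem 4 shows that decorrelated step sizes, however they are computed, improve on a constant step size by at most logarithmic factors.

Section 2 reviews related work and Section 3 sets up the problem. Sections 4 to 6 present the results with proof outlines, and Section 7 concludes. Complete proofs are in the appendices.

## 2 Related Work

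**Relaxed Smoothness and Affine Noise.** Faw et al. (2023) analyzed AdaGrad-Norm for $\sigma_2<1$, and showed that clipped and normalized SGD can diverge under larger multiplicative noise; see also Crawshaw et al. (2023). Yang et al. (2022) analyzed normalization and clipping for $\sigma_2<1$. Lobanov & Koloskova (2026) remove the clipping bias with batches of size proportional to $\sigma_2^2$. Wang et al. (2024) obtain optimal dependence on $\Delta$ and $\epsilon$ for a scalar version of Adam. Both of the last two remedies keep real-valued state between queries.

**Lower Bounds.** The closest result is Theorem 4 of Crawshaw & Liu (2025). It bounds single-step rules by chaining two-point noise distributions, which they call tricky pairs. The lower bound in our Theorem 1 sharpens their argument. The main new content of that theorem is the converse: no other noise distribution, in any dimension, forces a larger exponent. We also use the chain function of Carmon et al. (2020), and noise in fresh coordinates as in Drori & Shamir (2020) and Crawshaw & Liu (2025). Jin et al. (2026) and Ou et al. (2026) use rare large samples against non-adaptive or predictable step sizes in other settings.

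**Memory.** Hellman & Cover (1970) studied hypothesis testing by finite automata. Memory–query tradeoffs in convex optimization (Marsden et al., 2022) concern memory that grows with the dimension. The obstruction studied here is already present on the line.

## 3 Problem Statement

### 3.1 Optimization Objectives

An instance consists of $f:\mathbb R^d\to\mathbb R$ and an oracle $g(x,\xi)$, with a fresh independent $\xi$ at each query.

**Assumption 1.** $f$ is continuously differentiable, $f(0)-\inf f\le\Delta$, and $\mathbb E\,g(x,\xi)=\nabla f(x)$. Whenever $\|x-y\|\le 1/L_1$,
$$\|\nabla f(x)-\nabla f(y)\|\le (L_0+L_1\|\nabla f(x)\|)\,\|x-y\|.$$

**Assumption 2.** One of the following holds for all $x$.

- (Affine-Noise) $\|g-\nabla f(x)\|\le\sigma_1+\sigma_2\|\nabla f(x)\|$ almost surely.
- (Affine-Var) $\mathbb E\|g-\nabla f(x)\|^2\le\sigma_1^2+\sigma_2^2\|\nabla f(x)\|^2$.

We call the two resulting classes $\mathcal F_{\rm aff}$ and $\mathcal F_{\rm var}$.

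### 3.2 Optimization Algorithms

Every algorithm starts at $x_0=0$, draws $g_t=g(x_t,\xi_t)$, and sets $x_{t+1}=x_t-u_t$. Its rule may be tuned using all problem parameters.

**Single-Step Rules.** Here $u_t=\Phi(g_t)$ for an arbitrary measurable $\Phi:\mathbb R^d\to\mathbb R^d$. This includes single-step adaptive SGD, where $\Phi(g)=\alpha(g)g$. It also includes sign descent, coordinate-wise clipping and spectral normalization.

**Finite-State Rules.** Here $(s_{t+1},u_t)=\mathsf A(s_t,g_t,\omega_t)$ for an arbitrary measurable map $\mathsf A$. The state $s_t$ takes $M$ values, $s_0$ is fixed, and $\omega_t$ is a fresh fair coin. The memory is $\log_2M$ bits. Computation within a step is unrestricted. The rule does not read $x_t$, whose digits would otherwise be free storage. We call it a *step size rule* if $u_t$ is always a real multiple of $g_t$, and *local* if $\|u_t\|\le1/L_1$ always.

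**Decorrelated Rules.** Here $u_t=\eta_tg_t$, where $\eta_t\in\mathbb R$ is any measurable function of $t$, of $g_0,\dots,g_{t-1}$, and of internal randomness.

### 3.3 Complexity

Let $\mathcal T(A,\mathcal F,\epsilon,\delta)$ be the least $T$ such that, on every instance in $\mathcal F$,
$$\Pr\Big(\min_{t<T}\|\nabla f(x_t)\|<\epsilon\Big)>1-\delta .$$
We abbreviate it to $\mathcal T$, take $\delta\le1/3$, and put $\Lambda=\log(2/\delta)$.

Throughout we assume $L_1\epsilon\le L_0\le\Delta L_1^2$, that is, $N\le B\le N^2$. The first inequality is the usual accuracy regime. The second excludes objectives that are $O(L_0)$-smooth on the initial sublevel set.

The constants $c,C>0$, and those hidden in $O(\cdot)$ and $\lesssim$, depend only on $\sigma_2$. We assume that $N$ exceeds such a constant. Tildes hide logarithmic factors.

All proofs use the rescaling $f\mapsto (L_1/\epsilon)f(\cdot/L_1)$, after which
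$$\epsilon=L_1=1,\qquad \Delta=N,\qquad 1\le L_0\le N,\qquad B=NL_0,\qquad V=1+\sigma_1^2. \tag{1}$$

## 4 Single-Step Rules

For $1\le\lambda<r$, consider a sample equal to $r$ with probability $1/(1+\lambda)$ and to $-1$ otherwise. Its mean is $(r-\lambda)/(1+\lambda)$. Its noise level divided by its mean is
$$
S(r,\lambda)=\frac{\lambda(1+r)}{r-\lambda}\ \text{ for }\mathcal F_{\rm aff},\qquad
S(r,\lambda)=\frac{\sqrt\lambda\,(1+r)}{r-\lambda}\ \text{ for }\mathcal F_{\rm var}.
$$
Define $\Sigma(\vartheta)=\inf_{r>1}S(r,r^\vartheta)$. By Lemma 3, this is an increasing bijection from $[0,1)$ to $[1,\infty)$. The *critical exponent* is
$$\theta=\Sigma^{-1}(\max\{1,\sigma_2\}).$$

We call the following rule *power clipping*, with $\Phi(0)=0$:
$$
\Phi(g)=\eta\,\phi(\min\{\|g\|,\tau_1\})\frac{g}{\|g\|},\qquad \phi(r)=\min\{r,\ \tau_0^{1-\vartheta}r^\vartheta\}. \tag{2}
$$
Chen et al. (2023) normalize by a power of the gradient norm to match a smoothness exponent. Here the power is set by the noise.

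**Theorem 1.** *Let $U=\sqrt V$ for $\mathcal F_{\rm aff}$ and $U=V$ for $\mathcal F_{\rm var}$. The following hold in every dimension.*

*(a) If $\sigma_2>1$, every single-step rule has*
$$\mathcal T\ge c\,N^{1+\theta}\min\{U,N\}^{1-\theta}/\log^3N .$$

*(b) For every $\sigma_2\ge0$, power clipping with suitable parameters has*
$$\mathcal T\le C\,\big(BV+N^{1+\theta}U^{1-\theta}\big)\,\Lambda\log^3N .$$

We make four observations.

**(1)** The bounds match. In high dimension the term $BV$ is known to be necessary for single-step adaptive SGD (Carmon et al., 2020; Arjevani et al., 2023; Crawshaw & Liu, 2025). It dominates when $U>N$.

**(2)** The threshold is exactly $\sigma_2=1$. For $\sigma_2\le1$ we have $\theta=0$ and $\mathcal T=\tilde O(BV)$, which answers the question of Crawshaw & Liu (2025).

**(3)** The power of $\Delta L_1$ is below two at every noise level. For example, it equals $3/2$ at $\sigma_2=2\sqrt2$ for $\mathcal F_{\rm var}$, and at $\sigma_2=2+2\sqrt2$ for $\mathcal F_{\rm aff}$. Unlike the earlier lower bound, the exponent does not deteriorate at constant $\delta$.

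**(4)** Averaging $\Phi$ over a batch, as in per-sample clipping, does not help. Part (a) then bounds the number of iterations, whatever the batch size.

### 4.1 Proof Outline

**Lower bound.** A rule that steps farther than $O(\log N)/L_1$ can be made to jump over a wall. A rule whose step length grows more slowly than $\|g\|^\theta$ drifts uphill under some two-point noise. Together these facts force very short steps at gradients of norm $\epsilon$.

**Upper bound.** We must show that growth slightly faster than $\|g\|^\theta$ gives descent under *every* admissible noise distribution. This follows from a sharp inequality. Put
$$
(p,K)=\big(\infty,\ 1+\Sigma(\vartheta)\big)\ \text{ for }\mathcal F_{\rm aff},\qquad (p,K)=\big(2,\ \sqrt{1+\Sigma(\vartheta)^2}\big)\ \text{ for }\mathcal F_{\rm var}.
$$

**Lemma 1.** *Let $\vartheta\in(0,1)$. Let $\phi$ be odd and positive on $(0,\infty)$, with $\phi(r)/r^\vartheta$ nondecreasing and $\phi(r)/r$ nonincreasing there. If a real random variable $Y$ satisfies $\|Y\|_{L^p}<K\,\mathbb EY$, then $\mathbb E\phi(Y)>0$.*

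## 5 Finite-State Rules

**Theorem 2.** *Let $\sigma_2>1$ and $M\le c(\log\log N)^{1/4}$. Consider an $M$-state rule that is either local, in any dimension, or a step size rule, in sufficiently large dimension. On either class, even with $\sigma_1=0$,*
$$\mathcal T\ge N^{1+\exp(-CM^4)} .$$

**Theorem 3.** *For every $\sigma_2\ge0$ there is a local step size rule with $O(\log\log\log N)$ bits of memory such that, on either class and in every dimension,*
$$\mathcal T\le C\,BV\Lambda\,(\log\log N)^{C}.$$
*With $O(\log\log N)$ bits, the last factor can be removed.*

Take $L_0=L_1\epsilon$ and $\sigma_1\le\epsilon$, so that the unrestricted complexity is $\Theta(N)$. For small $c$, Theorem 2 gives an overhead of at least $e^{\sqrt{\log N}}$, which exceeds every power of $\log N$. Hence **the memory a step size rule needs to reach complexity $\tilde O(N)$ is zero for $\sigma_2\le1$, and $\Theta(\log\log\log N)$ bits for $\sigma_2>1$.** Under ordinary smoothness it is zero at every noise level.

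### 5.1 Proof Outline

**Lower bound.** A noise distribution affects the drift of an $M$-state rule through $M^2+M$ numbers: its transition probabilities and its mean steps. We find two admissible distributions with opposite means for which these numbers almost agree. The rule then drifts the same way under both, and fails under one of them. The agreement must be closer at larger gradients, because steeper slopes are shorter. The next lemma provides this.

**Lemma 2.** *Fix $\lambda,r>1$. There is $C_0=C_0(\lambda,r)$ with the following property. Let $v_1,\dots,v_n$ lie in the unit ball of $\mathbb R^m$, let $\xi\in(0,1/2]$, and suppose $n\ge e^{C_0m^2}\log(1/\xi)$. Then there are $j\le n$ and coefficients $c_i$ with*
$$\sum_{i<j}|c_i|\le\lambda,\qquad\Big\|v_j-\sum_{i<j}c_iv_i\Big\|\le\xi r^{-j}.$$

**Upper bound.** The rule draws a constant number of samples without moving, and clips the next sample at a multiple of their largest norm. Storing the binary exponents of these norms takes $O(\log\log N)$ bits. The exponents are needed only for comparisons, and only in expectation, so short random fingerprints can replace them.

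## 6 Decorrelated Rules

**Theorem 4.** *Suppose $\sigma_1\ge\epsilon$ or $\sigma_2\ge1$. On $\mathcal F_{\rm var}$, in sufficiently large dimension, every decorrelated rule has*
$$\mathcal T\ge c\,N^2V/\log^3(NV).$$
*SGD with a suitable constant step size has $\mathcal T\le C\,N^2V\Lambda^2/\delta$.*

Here $N^2V=\Delta^2L_1^2(\sigma_1^2+\epsilon^2)\epsilon^{-4}$, so the quadratic dependence is in the dominating term. Crawshaw & Liu (2025) proved this lower bound for Decorrelated AdaGrad-Norm, even under bounded noise. Under a variance assumption, it holds for every decorrelated rule. The upper bound improves the quartic dependence on $\Delta$ in the guarantee of Li et al. (2023).

### 6.1 Proof Outline

We place a long slope inside a valley of logarithmic width. Outside the valley is a high plateau carrying a much harder problem. To descend the slope in $T$ steps, a rule needs $\sum_t\eta_t^2\gtrsim N^2/T$ in the units (1). It fixes $\eta_t$ before seeing $g_t$, so each step lands on the plateau with probability about $\eta_t^2V$.

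## 7 Discussion and Conclusion

Under affine variance with $\sigma_2>1$, an optimal step size must use both the current gradient and earlier ones. The current gradient is needed to stop rare large samples from causing long steps. Earlier gradients are needed to decide which samples count as large. The required memory is unbounded, which separates relaxed smoothness from smoothness, but it grows extremely slowly.

**Limitations.** We treat $\sigma_2$ as a constant. The lower bounds of Theorems 1 and 2 exceed $BV$ only when $L_0/(L_1\epsilon)$ and $V$ are small enough powers of $N$. Those two theorems do not cover time-dependent schedules, since a step counter is itself memory. Theorem 2 also omits rules that are neither local nor step size rules. We do not know the exact exponent for $M\ge2$ states.

---

The appendices use the units (1). Appendix D contains three self-contained tools: Lemma 5 builds slopes and walls, Lemma 6 builds the plateau, and Lemma 7 turns expected descent into a complexity bound. An oracle returns the exact gradient wherever no noise is specified. One-dimensional instances embed in $\mathbb R^d$ through the first coordinate.

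## A Proof of Theorem 1

### A.1 The critical exponent

**Lemma 3.** *$\Sigma$ is an increasing bijection from $[0,1)$ to $[1,\infty)$, and $\Sigma(\vartheta+h)\ge e^h\Sigma(\vartheta)$ for $0\le h<1-\vartheta$. The infimum defining $\Sigma(\vartheta)$ is attained when $\vartheta>0$.*

*Proof.* We have $\Sigma(0)=\inf_r\frac{r+1}{r-1}=1$. For both classes,
$$\partial_\vartheta\log S(r,r^\vartheta)\ge\Big(\frac12+\frac1{r^{1-\vartheta}-1}\Big)\log r\ge\frac{(r+1)\log r}{2(r-1)}\ge1,$$
which gives the growth bound.

As an infimum of continuous functions, $\Sigma$ is upper semicontinuous. Being increasing, it is therefore continuous at $0$. For $\vartheta$ in a compact subset of $(0,1)$, $S(r,r^\vartheta)\to\infty$ uniformly as $r\to1$ or $r\to\infty$. This gives attainment and continuity on $(0,1)$. Finally, with $r=e^{2s}$,
$$S(r,r^\vartheta)\ge\frac{\cosh s}{\sinh((1-\vartheta)s)}\ge\frac1{1-\vartheta},$$
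so $\Sigma$ is unbounded. ∎

*Proof of Lemma 1.* Suppose $\mathbb E\phi(Y)\le0$. Set aside a fixed fraction of the mass of $Y$ on $(-\infty,0)$, so that $\phi$ integrates to zero over the rest. A centered law is a mixture of centered laws with at most two atoms, as in Skorokhod's embedding (Durrett, 2019). Since $\phi$ is injective, the law of $Y$ is therefore a mixture of point masses on $(-\infty,0]$ and two-point laws with $\mathbb E\phi=0$.

We claim that each component satisfies $K\,\mathbb EY\le\|Y\|_{L^p}$. Only a two-point component with positive mean needs an argument. Write its atoms as $ru$ and $-u$, with $r,u>0$. The odds of $-u$ are $\lambda=\phi(ru)/\phi(u)$.

A positive mean requires $\lambda<r$. This forces $r>1$, because $\phi(t)/t$ is nonincreasing. Hence $\lambda\ge r^\vartheta$, and $S(r,\lambda)\ge S(r,r^\vartheta)\ge\Sigma(\vartheta)$. The ratio $\|Y\|_{L^p}/\mathbb EY$ equals $1+S(r,\lambda)$ for $p=\infty$ and $\sqrt{1+S(r,\lambda)^2}$ for $p=2$. This proves the claim.

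The average of the components' $L^p$ norms is at most the $L^p$ norm of the mixture. So $K\,\mathbb EY\le\|Y\|_{L^p}$ for $Y$ itself, contrary to the hypothesis. ∎

### A.2 The lower bound

We work on the line and may assume $T=\mathcal T\le N^3$. Put
$$\psi(b)=\operatorname{sgn}(b)\Phi(b),\qquad \ell=40\log N,\qquad G=N/(6\ell^2).$$
For a slope $b$, the *depth* of a point $x$ is $-x\operatorname{sgn}(b)$.

**Step 1: bounds on the step length.** For $1\le|b|\le G$,
$$\frac{N}{2|b|T}\le\psi(b)<\ell. \tag{3}$$
Indeed, under the constant gradient $b$ the iterates have depths $t\psi(b)$ for $t<T$. If the right inequality fails, these depths miss $(0,\ell)$. If the left one fails, they miss $\big(\frac N{2|b|},\frac N{2|b|}+\ell\big)$. In either case Lemma 5(b) gives a noiseless instance with gradient $b$ at all $T$ iterates, a contradiction.

**Step 2: two-point noise.** Let $y,z$ have opposite signs, with $1\le|z|\le|y|\le G$, and let $\lambda\ge1$. Give $y$ probability $1/(1+\lambda)$ and $z$ the rest. Suppose that the mean $b$ has the sign of $y$, that $|b|\ge1$, and that this law satisfies the noise assumption at gradient $b$. We claim that
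$$\psi(y)\ge(1-1/\ell)\,\lambda\,\psi(z). \tag{4}$$

Suppose not, and use this law on the slope of Lemma 5(a). Each step changes the depth by an amount $D\in\{\psi(y),-\psi(z)\}$. With $h=1/(3\ell)$,
$$
\mathbb E e^{hD/\psi(y)}\le\frac{e^h+\lambda e^{-h/((1-1/\ell)\lambda)}}{1+\lambda}\le1+\frac{-h/\ell+3h^2}{1+\lambda}=1 .
$$
A stationary point has depth greater than $N/(2|b|)\ge3\ell^2$, and $\psi(y)<\ell$. By the maximal inequality for nonnegative supermartingales, that depth is reached with probability at most $1/e$. This contradicts $\delta\le1/3$.

If $\Phi$ is averaged over a batch, the exponential bound persists by Jensen's inequality. This justifies observation (4) of Section 4.

**Step 3: chaining.** Let $r$ attain $\Sigma(\theta)=\sigma_2$. Put $\lambda=r^\theta$ and $z_*=\max\{1,\frac{1+\lambda}{r-\lambda}\}$. Step 2 applies to $y=-rz$ with odds $\lambda$ whenever $z_*\le|z|\le G/r$.

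The additive noise supplies the start of the chain. Let $\lambda_0=\min\{\sigma_1/2,G/3\}$ for $\mathcal F_{\rm aff}$, and $\lambda_0=\min\{\sigma_1^2/4,G/3\}$ for $\mathcal F_{\rm var}$.

- If $\lambda_0\ge z_*$, take $z_0=1+2\lambda_0$. The pair $(z_0,-1)$ with odds $\lambda_0$ has mean $1$, maximal deviation $2\lambda_0$ and variance $4\lambda_0$. So (4) applies to it.
- Otherwise take $z_0=z_*$.

In both cases $z_0\gtrsim\min\{U,G\}$, and (3) and (4) give $\psi(z_0)\gtrsim z_0N/T$.

Apply (4) along $z_i=(-r)^iz_0$ up to $k=\lfloor\log_r(G/z_0)\rfloor$. Since $k=O(\ell)$, we have $(1-1/\ell)^k\gtrsim1$. Therefore
$$\ell>\psi(z_k)\gtrsim(G/z_0)^\theta\,z_0N/T .$$
Rearranging proves part (a). ∎

### A.3 The upper bound

Let $\bar\sigma=\max\{1,\sigma_2\}$. Put $K_0=1+\bar\sigma$ for $\mathcal F_{\rm aff}$ and $K_0=\sqrt{1+\bar\sigma^2}$ for $\mathcal F_{\rm var}$. In (2) choose
$$
\kappa=\frac1{20\log N},\qquad\vartheta=\theta+20\kappa,\qquad\tau_0=\frac{4K_0^2U}{\kappa},\qquad\tau_1=\tau_0+\frac{40K_0^2N}\kappa .
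$$
Lemma 3 gives $\Sigma(\vartheta)\ge e^{20\kappa}\bar\sigma$, and hence $K\ge(1+10\kappa)K_0$.

Fix a point with $\nabla f=a\mathbf n$, where $\|\mathbf n\|=1$ and $1\le a\le5N$. Then $\|g\|_{L^p}\le\sigma_1+K_0a$. We claim that
$$\mathbb E\langle \mathbf n,\Phi(g)\rangle\ge\eta\kappa\,\phi(a)/2. \tag{5}$$

**Case 1: $a\le\sigma_1/\kappa$.** For $\mathcal F_{\rm aff}$ we have $\|g\|\le\tau_0$, so $\Phi(g)=\eta g$. For $\mathcal F_{\rm var}$,
$$\mathbb E\|g-\Phi(g)/\eta\|\le\frac{\mathbb E\|g\|^2}{\tau_0}\le\frac{\sigma_1^2+K_0^2a^2}{\tau_0}\le\frac a2 .$$
Since $\phi(a)\le a$, (5) follows for both classes.

**Case 2: $a>\sigma_1/\kappa$.** Let $Y=\pm\|g\|$, where the sign has conditional mean $\langle \mathbf n,g\rangle/\|g\|$ given $g$. Extending $\phi$ oddly, we have
$$\mathbb EY=a,\qquad\mathbb E\phi(Y)=\mathbb E\Big[\phi(\|g\|)\frac{\langle \mathbf n,g\rangle}{\|g\|}\Big].$$
Let $Y'$ equal $-a$ with probability $\kappa$, independently, and equal $Y$ otherwise. Then
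$$\|Y'\|_{L^p}\le(1+\kappa)K_0a<(1+10\kappa)(1-2\kappa)K_0a\le K\,\mathbb EY' .$$
Lemma 1 gives $\mathbb E\phi(Y')>0$, so $\mathbb E\phi(Y)\ge\kappa\phi(a)$. The cap at $\tau_1$ changes this expectation by at most
$$\mathbb E\big[\phi(\|g\|)\mathbf 1_{\|g\|>\tau_1}\big]\le\frac{\phi(a)}a\cdot\frac{4K_0^2a^2}{\tau_1}\le\frac{\kappa\phi(a)}2 .$$
This proves (5).

Next, $\phi(r)^2\le\phi(a)^2(1+r^2/a^2)$ for all $r\ge0$. Using $\phi(a)\le\min\{a,\phi(\tau_1)\}$,
$$
(L_0+a)\,\mathbb E\|\Phi(g)\|^2\lesssim\eta^2a\phi(a)\,(L_0+\phi(a))\Big(1+\frac{\sigma_1^2}{a^2}\Big)\lesssim\eta^2a\phi(a)\,\big(L_0V+\phi(\tau_1)\big).
$$
So Lemma 7 applies with
$$\eta=\frac{c\kappa}{\Lambda\,(L_0V+\phi(\tau_1))},\qquad\rho=\frac{\eta\kappa}2 .$$
It gives $\mathcal T\lesssim N\Lambda\kappa^{-2}(L_0V+\phi(\tau_1))$. Since $N^{20\kappa}=e$, we have $\phi(\tau_1)\lesssim\kappa^{-1}(U+U^{1-\theta}N^\theta)$. Part (b) follows. ∎

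## B Proofs of Theorems 2 and 3

### B.1 Proof of Lemma 2

Put $\zeta_j=\xi r^{-j}/(1+\lambda)$. Let $k(j)$ be the least dimension of a subspace within distance $\zeta_j$ of each of $v_1,\dots,v_j$. This function is nondecreasing, with values in $\{0,\dots,m\}$.

Let $Q\ge2$ be an integer, chosen below, and consider the indices $Q^i\lceil\log(1/\xi)\rceil$ for $0\le i\le m+1$. Two consecutive ones, $J$ and $J'=QJ$, have the same value $k$. Let $E$ be a $k$-dimensional subspace that witnesses $k(J')$. Write $v_j'$ for the projection of $v_j$ onto $E$, and put $K_j=\operatorname{conv}\{\pm v_1',\dots,\pm v_j'\}$.

If $v_j'\in\lambda K_{j-1}$ for some $j\in(J,J']$, the corresponding coefficients have error at most $(1+\lambda)\zeta_{J'}\le\xi r^{-j}$, and we are done. Suppose this never happens. Then $k\ge1$, and we compare volumes in $E$.

*The body $K_J$ is not too small.* For a unit vector $u\in E$, the subspace $E\cap u^\perp$ has dimension less than $k(J)$. So some $v_j$ with $j\le J$ is farther than $\zeta_J$ from it, and
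$$|\langle v_j',u\rangle|\ge\zeta_J-\zeta_{J'}\ge(1-1/r)\zeta_J .$$
Hence $K_J$ contains the ball of this radius in $E$.

*Each later vector increases the volume.* Let $t=\frac{\lambda-1}{\lambda+1}$. For $j\in(J,J']$, the body $K_j$ contains both $K_{j-1}$ and $(1-t)v_j'+tK_{j-1}$. These sets are disjoint, because $v_j'\notin\frac{1+t}{1-t}K_{j-1}=\lambda K_{j-1}$. So the volume grows by a factor of at least $1+t^m$.

Since $K_{J'}$ lies in the unit ball,
$$(1+t^m)^{(Q-1)J}\le\big((1-1/r)\zeta_J\big)^{-m}\le e^{C'mJ}$$
for some $C'=C'(\lambda,r)$. This is false for $Q=\lceil2C'mt^{-m}\rceil+2$. With this $Q$, all indices used are at most $e^{C_0m^2}\log(1/\xi)$ for a suitable $C_0$. ∎

### B.2 Two distributions that look alike

Fix $\sigma=(1+\sigma_2)/2>1$. Choose $\lambda>1$ and $\beta\in(0,1)$ with $\lambda+\beta<\sigma$. Then choose $r>\lambda$ so large that
$$\frac{1+\lambda+\beta}{1-\lambda/r}\le1+\sigma,\qquad\frac{1+\sigma}r\le\min\{1,\sigma-1\}. \tag{6}$$
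Let $n=\lfloor\log_rN^{1/10}\rfloor$ and $h=\log^3N$. The *letters* are $\pm r^0,\dots,\pm r^n$.

A *transducer* has $M$ states. At each step it reads a letter $y$ and a fresh i.i.d. seed, changes state, and outputs a number $u\in[-h,h]$. We require each transition probability $P_y(s,s')$ to be either $0$ or at least $1/4$.

**Lemma 4.** *Let $M\le c(\log\log N)^{1/4}$, $W=N^{\exp(-CM^4)}$ and $T=\lfloor NW\rfloor$. For every transducer there is a law $\mu$ on the letters, with mean $b$, such that:*

1. *$1\le|b|\le N^{1/10}$, and $|y-b|\le\sigma|b|$ on the support of $\mu$;*
2. *under i.i.d. letters from $\mu$, the probability that $\operatorname{sgn}(b)\sum_{i<t}u_i>N/(2|b|)$ for some $t\le T$ is at most $0.53$.*

*Proof.* Put
$$p_0=\frac{\beta}{8n(1+\sigma)},\qquad\Theta=\lceil Mp_0^{-M}\rceil,\qquad\xi=\frac1{30000\,M^2\Theta hW}.$$

**Step 1: the two laws.** Let $\bar u_y(s)$ be the mean output at state $s$ and letter $y$. Collect the numbers $P_y(s,s')$ and $\bar u_y(s)/h$ in a vector $F(y)\in[-1,1]^m$, where $m=M^2+M$. Set
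$$v_j=\frac{F(r^j)-F(-r^j)}{2\sqrt m}.$$
We have $\log(1/\xi)\le e^{-CM^4}\log N+O(M\log\log N)$. For large $C$ and small $c$, this is at most $ne^{-C_0m^2}$. So Lemma 2 supplies an index $j$ and coefficients $c_i$. Define
$$\mu^+\ \propto\ \delta_{r^j}+\sum_{1\le i<j}|c_i|\,\delta_{-\operatorname{sgn}(c_i)r^i}+\beta\operatorname{Unif}\{\pm r^i:0\le i<j\},$$
and let $\mu^-$ be its reflection about $0$.

By (6), the mean $b$ of $\mu^+$ lies in $[r^j/(1+\sigma),\,r^j]$, and $b\ge1$. The top letter deviates from $b$ by at most $\sigma b$. Every other letter deviates by at most $b+r^{j-1}\le\sigma b$. So both laws satisfy item 1.

The means of $F$ under the two laws differ by $2\sqrt m\,(v_j-\sum c_iv_i)$, divided by a normalizing constant that is at least $1$. In each entry, the difference is therefore at most
$$\zeta:=3M\xi r^{-j}.$$

**Step 2: the two Markov chains.** Let $P^\pm$ and $\bar u^\pm$ be the transition matrices and mean outputs under $\mu^\pm$. Every positive entry of $P^\pm$ is at least $p_0>\zeta$. So the chains have the same transition graph, and the same closed communicating classes.

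A reachable state is reached within $M$ steps with probability at least $p_0^M$. Hence the expected time to enter a closed class is at most $\Theta$. So is the expected time to hit a given state from within its closed class.

For a closed class $\mathcal C$, let $D_{\mathcal C}$ be the stationary mean output under $\mu^+$. Fix a reference state in $\mathcal C$. Let $H(s)$ be the expected sum of $u_i-D_{\mathcal C}$ under $\mu^+$, starting from $s$, until that state is hit. Then $|H|\le2h\Theta$, and $H$ solves the Poisson equation
$$\bar u^+-D_{\mathcal C}=H-P^+H\quad\text{on }\mathcal C .$$
Inside $\mathcal C$, consider the increments $u_i-D_{\mathcal C}+H(s_{i+1})-H(s_i)$. They are bounded by $6h\Theta$. Their conditional mean is $0$ under $\mu^+$, and at most $3M\Theta h\zeta$ in absolute value under $\mu^-$.

**Step 3: a common drift.** Under either law, the chain is in some closed class $\mathcal C$ at time $t_0=100\Theta$ with probability at least $0.99$. By Kolmogorov's inequality for martingales, with probability at least $0.99$ the partial sums of the centered increments from $t_0$ to $T$ stay within $60h\Theta\sqrt T$. On both events, for all $t\le T$,
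$$\Big|\sum_{i<t}u_i-tD_{\mathcal C}\Big|\le264\,h\Theta\sqrt T+3M\Theta h\zeta T<\frac N{2r^j}\le\frac N{2b}.$$
For the strict inequality, the first term is at most $N^{0.7}$, since $h\Theta=N^{o(1)}$ and $T\le N^{1.1}$. The second is at most $N/(4r^j)$ by the choice of $\xi$.

Outside a set of probability $0.02$, the event in item 2 therefore requires $D_{\mathcal C}>0$ under $\mu^+$, and $D_{\mathcal C}<0$ under $\mu^-$. The two laws of $s_{t_0}$ differ in total variation by at most $t_0M\zeta\le0.01$. So the two probabilities in item 2 sum to at most $1.05$, and one of the laws works. ∎

### B.3 Proof of Theorem 2

**Local rules.** On the line, a local rule is a transducer whose seed is its coin. Use the law from Lemma 4 on the slope of Lemma 5(a). The rule succeeds within $T$ steps with probability at most $0.53<2/3$.

**Step size rules.** We make every long step fatal. Take $T$ from Lemma 4 for $M+1$ states, and put $\varepsilon_0=(\sigma_2-\sigma)/(1+\sigma)$. The samples will have the form
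$$g=y\,(e_1+\varepsilon_0\varsigma e_i),\qquad y\text{ a letter},\quad\varsigma=\pm1,\quad i\ge2. \tag{7}$$

Fix $i$. There are $K_1=8M(n+1)$ combinations of state, letter, coin and $\varsigma$. Each moves coordinate $i$ by a definite distance. With $\ell_T$ from Lemma 6, choose $p_i\in[0,K_1\ell_T]$ so that none of these distances lies in $(p_i,p_i+\ell_T)$. Call a combination *fatal* if its distance is at least $p_i+\ell_T$. A combination that is not fatal moves the first coordinate by at most $K_1\ell_T/\varepsilon_0\le h$.

The *table* of $i$ lists, for every combination, either "fatal" or the next state. The number of possible tables does not depend on $d$. For large $d$, some set $\mathcal I$ of $100T^2$ coordinates therefore shares one table.

Define a transducer whose seed consists of the coin, a uniform $\varsigma$ and a uniform $i\in\mathcal I$. It follows the rule and outputs the first coordinate of the update. On a fatal combination it instead enters a new absorbing state, with output $0$ from that step on. Its transition probabilities are multiples of $1/4$. Let $\mu$ and $b$ be given by Lemma 4.

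Take $f_0$ from Lemma 5(a), and $Q_i$ from Lemma 6 with offset $p_i$. Using disjoint blocks $z^{(i)}$ of further coordinates, set
$$f=f_0(x_1)+\sum_{i\in\mathcal I}Q_i(x_i,z^{(i)}).$$
This function is tame in the sense of Appendix D, and its gap is at most $N$.

Where $x_1$ has depth at most $N/(2|b|)$ and all $|x_i|\le p_i$, the gradient is $be_1$. At these points the oracle returns (7), with $y\sim\mu$ and uniform $\varsigma$ and $i$. It is unbiased, and its error is at most $\sigma|b|+\varepsilon_0(1+\sigma)|b|=\sigma_2|b|$.

With probability at least $0.99$, no index $i$ is drawn twice in $T$ steps. The run then agrees with the transducer until it leaves the slope or makes a fatal step. After a fatal step in coordinate $i$, gradients are exact and $\partial_{x_i}f=0$, so $x_i$ never moves again. The support of $z^{(i)}$ grows by at most one coordinate per step, so $\|\nabla f\|\ge1$ at all remaining times $t<T$. The success probability is thus at most $0.54$. Adjusting $c$ and $C$ for the extra state completes the proof. ∎

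### B.4 Proof of Theorem 3

It suffices to treat $\mathcal F_{\rm var}$, since (Affine-Noise) implies (Affine-Var) with parameters $\sqrt2\sigma_1$ and $\sqrt2\sigma_2$.

Put $R=2+\sigma_2^2$ and $n=\lceil\log_25N\rceil$. The *level* of a sample $g$ is the least integer $k\ge0$ with $2^kV\ge2\|g\|$, capped at $n$. Define
$$\tau_k=2^{k+1}RV,\qquad\chi_k(g)=\min\{1,\|g\|/\tau_k\}\quad(0\le k\le n),\qquad\chi_{n+1}=0 .$$
Write $\hat g=g/\|g\|$, with $\hat g=0$ when $g=0$.

Fix a point with $\nabla f=a\mathbf n$, where $\|\mathbf n\|=1$ and $1\le a\le5N$. Put $A=\max\{a,V\}$ and $z=a/A$. Then $\mathbb E\|g\|^2\le RaA$. It follows that
$$\mathbb E\chi_0(g)^2\le z,\qquad\Pr(g\text{ has positive level})\le4Rz. \tag{8}$$

**Step 1: a rule that stores levels.** In each round, draw $w$ samples without moving. Let $k_1,\dots,k_w$ be their levels, and let $k^*$ be the largest. Then draw $g$ and use $u=\eta\chi_{k^*}(g)\hat g$.

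Call the round *good* if $\tau:=\tau_{k^*}\ge2RA$. This always holds when $a\le V$. When $a>V$, it holds as soon as one of the $w$ samples has norm at least $a/2$. By Cauchy–Schwarz, each does so with probability at least $1/(4R)$. In both cases the round is bad with probability at most $e^{-w/(4R)}z$.

Conditionally on a good value of $\tau$,
$$\mathbb E\langle \mathbf n,\chi_{k^*}(g)\hat g\rangle\ge\frac1\tau\Big(a-\frac{\mathbb E\|g\|^2}\tau\Big)\ge\frac a{2\tau}.$$
In a bad round this expectation is at least $-1$. With probability at least $3/4$, all $w$ samples have norm at most $2\sqrt{wR}\,A$, and then $\tau\le16R\sqrt{wR}\,A$. For a large constant $w$ we obtain
$$\mathbb E\langle \mathbf n,\chi_{k^*}(g)\hat g\rangle\ge\Big(\frac1{64R\sqrt{wR}}-e^{-w/(4R)}\Big)z=:2c_1z,\qquad c_1>0. \tag{9}$$

**Step 2: fingerprints.** We use the standard reduction of comparison to equality of prefixes (Nisan, 1993), with equality tested modulo a random prime (Karp & Rabin, 1987).

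Let $q=O(\log\log N)$ be a power of two with $2^q>n+1$. For $0\le k,j\le n+1$, inspecting the highest differing bit gives
$$\mathbf 1\{k<j\}=\sum_{i=0}^{q-1}\mathbf 1\big\{\lfloor j/2^i\rfloor\text{ is odd and equals }\lfloor k/2^i\rfloor+1\big\}.$$

Let $C_2$ be a large constant power of two. To store a level $k>0$, draw $i$ uniformly from $\{0,\dots,q-1\}$ and $\pi$ uniformly from the first $C_2q^2$ primes. Keep only $i$, $\pi$ and $\lfloor k/2^i\rfloor\bmod\pi$. These determine, for every $j$,
$$E(j)=q\cdot\mathbf 1\big\{\lfloor j/2^i\rfloor\text{ is odd and congruent to }\lfloor k/2^i\rfloor+1\bmod\pi\big\}.$$
A nonzero integer of absolute value at most $2^q$ has at most $q$ prime factors. Therefore
$$0\le\mathbb E E(j)-\mathbf 1\{k<j\}\le1/C_2 .$$
To store $k=0$, keep a flag and let $E(j)=\mathbf 1\{j>0\}$.

Store the $w$ levels with independent fingerprints $E_1,\dots,E_w$. Replace $\chi_{k^*}$ by
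$$\tilde\chi=\sum_{j=1}^{n+1}(\chi_{j-1}-\chi_j)\prod_{l=1}^wE_l(j),\qquad\text{so that}\quad0\le\tilde\chi\le q^w\chi_0 .$$
With the exact indicators $\mathbf 1\{k_l<j\}$ in place of $E_l(j)$, this sum telescopes to $\chi_{k^*}$. Given the samples, the bias of $\tilde\chi$ is therefore at most $(1+1/C_2)^w-1$. It vanishes if all levels are zero.

**Step 3: complexity.** By (8) and (9), for large $C_2$ the update $u=\eta\tilde\chi(g)\hat g$ satisfies
$$\mathbb E\langle\nabla f,u\rangle\ge c_1\eta az,\qquad\mathbb E\|u\|^2\le\eta^2q^{2w}z,\qquad\|u\|\le\eta q^w .$$
We have $L_0+a\le2L_0a$ and $az\ge1/V$. So Lemma 7 applies to the rounds with
$$\eta=\frac{c_1}{56\Lambda L_0q^{2w}},\qquad\rho=\frac{c_1\eta}V,$$
and $O(BV\Lambda q^{2w})$ rounds suffice.

Each round spends $O(\log q)$ steps of length zero collecting coins and samples. The state consists of $w$ fingerprints and the position within the round, which is $O(\log q)=O(\log\log\log N)$ bits. The rule of Step 1 stores $O(\log\log N)$ bits and satisfies the same estimates with $q^w$ replaced by $1$. ∎

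## C Proof of Theorem 4

**Lower bound.** Let $\nu^2=\sigma_1^2+\sigma_2^2$, so that $\nu^2\ge\max\{1,V/2\}$. Put
$$T=\lfloor cN^2\nu^2/\log^3(N\nu)\rfloor,\qquad n=\lceil\log_2T\rceil .$$
Take $f(x,y,z)=f_0(x)+Q(y,z)$. Here $f_0$ is from Lemma 5(a) with $b=1$, and $Q$ is from Lemma 6 with offset $0$.

Call a point *active* if $x$ has depth at most $N/2$ and $|y|<\ell_T$. At active points $\|\nabla f\|\ge1$, and the oracle adds a symmetric variable $J$ to the $y$-coordinate. We let $|J|=2^k\nu/2$ with probability $4^{-k}/n$ for $1\le k\le n$, and $|J|=\nu/2$ otherwise. Then $\mathbb EJ^2\le\nu^2$, and
$$\Pr(|J|\ge s)\ge\frac{\nu^2}{16ns^2}\qquad\text{for }\nu/2<s\le2^n\nu/2. \tag{10}$$

Say the run is *captured* once $|y|\ge\ell_T$. After capture $y$ never moves. At time $t$, the vector $z$ is supported on its first $t$ coordinates. So a captured run has $\|\nabla f\|\ge1$ at all remaining times $t<T$.

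At an active step, $\eta_t$ is fixed before $J$ is drawn. By symmetry, the conditional probability $q_t$ of capture satisfies
$$q_t\ge\tfrac12\Pr(|\eta_tJ|\ge\ell_T).$$

A successful run must leave the active set without being captured. This requires $\sum|\eta_t|>N/2$ over its at most $T$ active steps. The steps with $|\eta_t|\ge N/(4T)$ contribute at least $N/4$ to this sum, and they satisfy $\ell_T/|\eta_t|\le2^n\nu/2$.

If one of these steps has $\ell_T/|\eta_t|\le\nu/2$, then $q_t\ge1/2$. Otherwise, (10) and Cauchy–Schwarz give
$$\sum_tq_t\ge\frac{\nu^2}{32n\ell_T^2}\cdot\frac{N^2}{16T}\ge\frac12$$
for small $c$. So every successful run has $\sum_tq_t\ge1/2$.

Since $(1-q)e^q\le1$, the process $\mathbf 1\{\text{not captured by time }t\}\exp(\sum_{i<t}q_i)$, stopped on leaving the active set, is a supermartingale. The success probability is therefore at most $e^{-1/2}<2/3$.

**Upper bound.** Let $s=1/(9\Lambda)$ and $\eta=c\delta/(\Lambda^2NV)$. First consider the truncated update $u=\eta g\,\mathbf 1\{\eta\|g\|\le s\}$. When $a=\|\nabla f\|\in[1,5N]$, we have $\mathbb E\|g\|^2\le RVa^2$ with $R=2+\sigma_2^2$. Hence
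$$m:=\mathbb E\langle\nabla f,u\rangle\ge\eta a^2\Big(1-\frac{5N\eta RV}s\Big)\ge\frac{\eta a^2}2,\qquad\mathbb E\|u\|^2\le\eta^2RVa^2 .$$
For small $c$, Lemma 7 applies with $\rho=\eta/2$.

Step $k$ is truncated with conditional probability at most $2\eta RVm_k/s^2$. Sum this over the steps that precede the stopping time of Lemma 7 and satisfy $\sum_{i\le k}m_i\le4N$. Both conditions are determined before $g_k$ is drawn. The probability that any such step is truncated is at most $8\eta RVN/s^2<\delta/2$.

With probability greater than $1-\delta$, plain SGD therefore agrees with the truncated process until both reach a stationary point. This happens within $8N/\eta$ steps. ∎

## D Auxiliary Lemmas

Call $f$ *tame* if $\nabla f$ is locally Lipschitz and $\|\nabla^2f\|\le\frac12(1+\|\nabla f\|)$ almost everywhere. For $t=\|x-y\|\le1$, Grönwall's inequality gives
$$\|\nabla f(y)-\nabla f(x)\|\le(1+\|\nabla f(x)\|)(e^{t/2}-1)\le(1+\|\nabla f(x)\|)\,t .$$
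So tame functions are $(L_0,1)$-smooth for every $L_0\ge1$. A sum of tame functions of disjoint variables is tame.

**Lemma 5 (slopes and walls).** *Let $\ell=40\log N$ and $1\le|b|\le N/\ell$. Define the depth of $x\in\mathbb R$ as $-x\operatorname{sgn}(b)$. There is a tame $f:\mathbb R\to\mathbb R$ with $f(0)-\inf f\le N$ and $f'=b$ on $X$ in each of the following cases:*

*(a) $X$ is the set of points of depth at most $N/(2|b|)$;*

*(b) $X$ has at most $N^3$ points, and their depths miss an open interval of length $\ell$ contained in $[0,N/|b|]$.*

*Proof.* By reflection assume $b<0$. Let $\beta=\operatorname{arsinh}|b|\le\log N$ and $Z=X\cup(-\infty,0]$. Define
$$f'(x)=\sinh\big(\tfrac12\operatorname{dist}(x,Z)-\beta\big).$$
Since $\cosh\le1+|\sinh|$, the function $f$ is tame. We have $f'=b$ on $Z$ and $f'\ge b$ everywhere. Also $f'\ge0$ at distance at least $2\beta$ from $Z$. For $x\le0$ we have $f(x)\ge f(0)$.

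In case (a), the total decrease of $f$ on $[0,\infty)$ is at most $N/2+2\beta|b|\le N$.

In case (b), the total decrease on $[0,\infty)$ is at most $4\beta|b|(N^3+1)\le N^5$. On the middle unit segment of the missed interval, $f'\ge\sinh(8\log N)\ge N^5$. So $f\ge f(0)$ to the right of that interval. Up to its right endpoint, $f\ge f(0)-N$. ∎

**Lemma 6 (plateau).** *For every integer $T\ge2$ there is $\ell_T=O(\log T)$ with the following property. For each offset $p\ge0$ there is a tame $Q:\mathbb R\times\mathbb R^T\to[0,\infty)$ such that:*

1. *$Q(y,z)=0$ and $\nabla Q(y,z)=0$ when $|y|\le p$;*
2. *$\partial_yQ=0$ when $|y|\ge p+\ell_T$;*
3. *if $z$ is supported on its first $k<T$ coordinates, then $\nabla_zQ$ is supported on its first $k+1$, and $\|\nabla_zQ\|\ge1$ when $|y|\ge p+\ell_T$.*

*Proof.* We use the smooth chain function $\bar f:\mathbb R^T\to\mathbb R$ of Carmon et al. (2020); see also Arjevani et al. (2023, Lemma 2). It is a sum of $T$ terms, each of absolute value at most $12$. It satisfies $\|\nabla\bar f\|\le23\sqrt T$ and $\|\nabla^2\bar f\|\le152$. If $z$ is supported on its first $k<T$ coordinates, then $\nabla\bar f(z)$ is supported on its first $k+1$ and has norm greater than $1$.

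Let $F(z)=608(\bar f(z/608)+12T)$ and $H=15000T$. Then $0\le F\le H$, $\|\nabla F\|\le H$ and $\|\nabla^2F\|\le1/4$.

Define $\ell_T$ by $\sinh((\ell_T-1)/8)=60H$, and put $I=(p,p+\ell_T)$. Let $v$ be even, with $v(0)=0$ and
$$v'(y)=\sinh\big(\tfrac14\operatorname{dist}(y,\mathbb R\setminus I)\big)\qquad(y\ge0).$$
Let $\chi$ be an even $C^2$ function with $|\chi'|,|\chi''|\le6$ that, on $[0,\infty)$, rises from $0$ to $1$ over the middle unit segment of $I$. Set
$$Q(y,z)=v(y)+\chi(y)F(z).$$
Items 1 to 3 are immediate, and it remains to check tameness.

When $|y|$ is outside the middle segment, $\partial_yQ=v'$ and $\|\nabla^2Q\|\le\frac14(1+|v'|)$. When $|y|$ is inside it, $|v'|\ge60H$, so
$$\|\nabla^2Q\|\le\tfrac14(1+|v'|)+12H\le\tfrac12(1+|v'|-6H)\le\tfrac12(1+|\partial_yQ|).\qquad∎$$

**Lemma 7 (descent).** *Let $x_{k+1}=x_k-u_k$, and write $\mathbb E_k$ for expectation given the past. Suppose that whenever $a=\|\nabla f(x_k)\|\in[1,5N]$, we have $\|u_k\|\le1/(9\Lambda)$ and*
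$$m_k:=\mathbb E_k\langle\nabla f(x_k),u_k\rangle\ge\max\big\{\rho,\ 28\Lambda(L_0+a)\,\mathbb E_k\|u_k\|^2\big\},$$
*where $\rho>0$. Let $\tau$ be the first $k$ with $\|\nabla f(x_k)\|<1$ or $f(x_k)-\inf f>2N$. Then $\|\nabla f(x_k)\|\in[1,5N]$ for all $k<\tau$. With probability at least $1-\delta/2$,*
$$\sum_{k<\tau}m_k\le4N,\qquad\tau\le4N/\rho,\qquad\|\nabla f(x_\tau)\|<1 .$$

*Proof.* For $\|u\|\le1$ and $a=\|\nabla f(x)\|$, relaxed smoothness gives
$$f(x-u)-f(x)\le X:=-\langle\nabla f(x),u\rangle+\tfrac12(L_0+a)\|u\|^2 .$$
Taking $u=\nabla f(x)/(L_0+a)$ shows that $a^2\le2(L_0+a)(f(x)-\inf f)$. Since $L_0\le N$, this gives $a\le5N$ before time $\tau$.

Let $\gamma=\Lambda/N$. At a step $k<\tau$ we have $|X|\le\frac32(L_0+a)\|u_k\|$ and $L_0+a\le6N$. Hence $\gamma|X|\le1$, and
$$\mathbb E_kX+\gamma\,\mathbb E_kX^2\le-m_k+14\Lambda(L_0+a)\,\mathbb E_k\|u_k\|^2\le-m_k/2 .$$
Since $e^t\le1+t+t^2$ for $|t|\le1$, the process
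$$\exp\Big(\gamma\Big[f(x_k)-f(x_0)+\tfrac12\sum_{i<k}m_i\Big]\Big),$$
stopped at $\tau$, is a supermartingale. With probability at least $1-e^{-\Lambda}=1-\delta/2$, the bracket stays below $N$ for all $k\le\tau$. On this event, $f(x_k)-\inf f<2N$ and $\sum_{i<k}m_i<4N$ for all $k\le\tau$. The three conclusions follow. ∎
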